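# On the Existence of Minimal Trap Spaces and Supported Classes of Normal Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normal logic program defines two dynamical systems on its interpretations, a stable one and a supported one. Trinh, Soliman, Fages and Benhamou recently proved that both always have a subset-minimal trap space, and stated that both always have a strict class. In this paper, we sharpen the first result and correct the second. We characterize the predicate dependency graphs (with signs and internal variables recorded) all of whose programs have a trap space with a minimal set of undefined atoms. In the stable case this is an exact graph criterion for L-stable models, and it settles two conjectures of those authors. For every program, a subset-minimal trap space is computable from Kleene's $\mathcal O$, and for some program no weaker oracle suffices. We also exhibit a two-rule program without a supported class, and characterize the graphs all of whose programs have one. For every other graph, the existence problem is $\Sigma^1_1$-complete. Finally, we characterize the graphs that guarantee a finite supported class, and find the optimal bound on its size. All these graph criteria can be tested in polynomial time.

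***Keywords:*** normal logic program, trap space, supported class, L-stable model, dependency graph, infinite structure

## 1 Introduction

The two classical semantics of a Normal Logic Program (NLP) are defined by fixed points. Supported models [2, 6] are the fixed points of the immediate consequence operator, and stable models are those of the Gelfond–Lifschitz operator [11]. Neither need exist. Both do when no cycle of the predicate dependency graph has an odd number of negative arcs [10, 13, 20]. Papadimitriou and Yannakakis showed that this is the best possible structural condition for a fixed point [16].

Two relaxations have been proposed to recover existence. The first admits an undefined truth value, and leads to stable partial models [17], regular models [26] and L-stable models [19]. The second replaces fixed points by invariant sets, and leads to stable classes [3] and supported classes [12].

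Trinh, Soliman, Fages and Benhamou [23] brought the two together through *trap spaces*, extending work on function-free programs [22]. Their basic theorem, proved with Zorn's lemma, is that every NLP has a $\le_s$-minimal stable trap space and a $\le_s$-minimal supported one [23, Theorem 3.1]. L-stable models correspond to the stronger notion of $\le_u$-minimality. They prove that these exist for uni-rule programs, and leave two conjectures. They also state that every NLP has strict stable and supported classes [23, Corollary 5.1].

In this paper, we give sharp forms of these existence statements. We use the signed predicate dependency graph, in which an arc is *marked* when it comes from a literal with a variable absent from the head.

1. We determine exactly the graphs for which $\le_s$-minimality can always be strengthened to $\le_u$-minimality, in both semantics (Theorem 5.1). This refutes Conjecture C.1 of [23] and proves its Conjecture C.2.
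2. For every NLP we construct a $\le_s$-minimal trap space without the axiom of choice, with an optimal bound on its Turing degree (Theorem 5.2).
3. The supported half of [23, Corollary 5.1] is false (Example 3.1). We prove that a graph guarantees a strict supported class exactly when no strongly connected component contains both a marked arc and two walks with equal endpoints, equal lengths and opposite signs. For every other graph, existence is $\Sigma^1_1$-complete (Theorem 5.3).
4. We determine the graphs that guarantee a finite supported class. The optimal size bound is a power of two, at most twice the number of predicates (Theorem 5.4).

As in [16], the criteria are exact for families of programs that share a structure. An individual program whose graph fails a criterion may still have the object in question.

Section 2 fixes the notation. Section 3 studies trajectories and trap spaces, and Section 4 relates them to the dependency graph. The existence results are in Section 5, and Section 6 concludes. The proofs are collected in Appendix A.

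## 2 Preliminaries

### 2.1 Normal Logic Programs

An *NLP* $P$ is a finite set of first-order rules $a\leftarrow b_1,\dots,b_m,{\sim}b_{m+1},\dots,{\sim}b_k$. Its Herbrand base is $\mathsf{HB}_P$ and its ground instantiation is $\mathsf{gr}(P)$. A variable of a rule is *internal* if it does not occur in the head. We write $+b$ for the literal $b$ and $-b$ for ${\sim}b$. All programs that we construct are *over* $\{0,s\}$: their Herbrand universe consists of the numerals $s^n(0)$, which we write as $n$.

A *ground program* $R$ is a set of ground rules over a countable set of atoms. A two-valued interpretation $J$ is identified with its set of true atoms. The set $T_R(J)$ consists of the heads of the rules whose bodies hold in $J$. For an NLP $P$, $F_P(J)$ is the least model of the reduct $P^J$ [11].

A *derivation* of $a$ consists of a rule of $\mathsf{gr}(P)$ with head $a$ and a derivation of each of its positive body atoms, and is required to be finite. The ground program $\mathsf{lfp}(P)$ [8] has one rule for each derivation. Its head is the derived atom, and its body collects the negative literals of the derivation. Thus $F_P=T_{\mathsf{lfp}(P)}$. We put
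$$P^{sp}=\mathsf{gr}(P),\qquad P^{st}=\mathsf{lfp}(P),$$
and let $x$ range over $\{sp,st\}$, read "supported" and "stable". An *$x$-model* of $P$ is a fixed point of $T_{P^x}$.

#### 2.1.1 Classes and Trap Spaces

A non-empty set $S$ of two-valued interpretations is a *trap set* of $R$ if $T_R(S)\subseteq S$, and a *class* if $T_R(S)=S$. A class is *strict* if it contains no other class.

A three-valued interpretation $I$ maps atoms to $\{0,1,\star\}$. Let $I^{\mathbf u}=I^{-1}(\star)$, and let $\mathcal S(I)$ be the set of two-valued interpretations that agree with $I$ outside $I^{\mathbf u}$. We call $I$ a *trap space* if $\mathcal S(I)$ is a trap set, and we say that $I$ contains whatever $\mathcal S(I)$ contains. The $x$-classes, $x$-trap sets and $x$-trap spaces of $P$ are those of $P^x$.

Write $K\le_s I$ if $\mathcal S(K)\subseteq\mathcal S(I)$. A trap space $I$ is *$\le_u$-minimal* if no trap space $K$ has $K^{\mathbf u}\subsetneq I^{\mathbf u}$. Such a trap space is $\le_s$-minimal.

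**Theorem 2.1** ([23, Lemmas 3.1 and 3.2, Theorem 3.1]). *For every $x$-trap space $I$ of an NLP, there is a $\le_s$-minimal $x$-trap space $K\le_s I$. In particular, $\le_s$-minimal $x$-trap spaces exist.*

#### 2.1.2 Partial Models

Order the truth values by $0<\star<1$ and let $\neg\star=\star$. An interpretation $I$ is a *supported partial model* if, for each atom $a$, $I(a)$ is the maximum over the ground rules with head $a$ of the minimum value of a body literal.

Let $L$ and $U$ be the sets of true and of non-false atoms of $I$. The least three-valued model of the reduct $P^I$ of [17] has true atoms $F_P(U)$ and non-false atoms $F_P(L)$. Hence $I$ is a *stable partial model* iff $L=F_P(U)$ and $U=F_P(L)$. Stable partial models are supported partial models. The *regular* and *L-stable* models are the stable partial models that are minimal for $\le_s$ and for inclusion of undefined sets, respectively.

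#### 2.1.3 Predicate Dependency Graphs

A *graph* is a finite directed graph with arcs $(q,p,\varepsilon)$, where $\varepsilon\in\{+,-\}$, some of which are *marked*. Loops are allowed. The vertices of $\mathsf{pdg}(P)$ are the predicates of $P$. It has the arc $(q,p,\varepsilon)$, directed from $q$ to $p$, if a literal $\varepsilon q(\bar t)$ occurs in the body of a rule for $p$. The arc is marked if at least one such literal contains an internal variable. We call $P$ a *$G$-program* if $\mathsf{pdg}(P)=G$.

Walks are directed and may be empty, except that closed walks are non-empty. The *sign* of a walk is the product of the signs of its arcs. A *component* is a strongly connected component, with the arcs between its vertices. If no closed walk of $\mathsf{pdg}(P)$ contains a negative arc, then $P$ is stratified and has exactly one stable model [11].

### 2.2 Fixed Points, Compactness and Computability

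We use the Knaster–Tarski theorem, that a monotone self-map of a complete lattice has a fixed point, and the compactness of countable products of finite discrete spaces. Kleene's $\mathcal O$ is a $\Pi^1_1$-complete set, so it computes every $\Sigma^1_1$ set. We also need a standard consequence of Kleene's normal form theorem.

**Lemma 2.1** (see [18, Chapter 16]). *There is a primitive recursive relation $E\subseteq\mathbb N^2$ such that the set $\mathrm{Inf}(E)$ of numbers from which an infinite $E$-walk starts is $\Sigma^1_1$-complete.*

## 3 Trajectories and Trap Spaces

We first describe classes through two-sided orbits.

**Definition 3.1.** A *trajectory* of a ground program $R$ is a sequence $(J_t)_{t\in\mathbb Z}$ with $J_{t+1}=T_R(J_t)$ for all $t$.

**Proposition 3.1.** *The range of a trajectory is a class, and every class contains a strict class. The strict classes are the ranges of the periodic trajectories and of the injective trajectories. The $\subseteq$-minimal trap sets are the ranges of the periodic trajectories.*

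The next example is a temporal form of Yablo's paradox [25].

**Example 3.1.** The program
$$\{\,y(0)\leftarrow{\sim}y(X);\quad y(s(X))\leftarrow y(X)\,\}$$
has no supported class. Suppose that $(J_t)$ is a trajectory of its ground instantiation, and put $b_t=J_t(y(0))$. Then $J_t(y(n))=b_{t-n}$, so $b_t=1$ iff $b_i=0$ for some $i<t$. If $b_t=0$, then all earlier terms equal $1$, which forces $b_{t-1}=0$, a contradiction. Hence all terms equal $1$, which forces $b_0=0$, again a contradiction.

This refutes [23, Theorem 5.3] and the supported half of [23, Corollary 5.1]. The gap is in Lemmas 4.1 and 4.2 of [23]: a decreasing chain of trap sets may have empty intersection. Trap spaces are compact, so Theorem 2.1 is unaffected.

**Example 3.2.** For $\{p(X)\leftarrow{\sim}p(s(X))\}$ the two operators coincide. Let $z:\mathbb Z\to\{0,1\}$ be the indicator of the squares. Then $J_t(p(n))=(z(t+n)+t)\bmod 2$ defines a trajectory, which is injective because $z$ is not eventually periodic. Its range is a strict class containing no $\subseteq$-minimal trap set. So the equivalences in [23, Theorems 4.1 and 4.2] must be restricted to finite sets.

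To construct trajectories, we extend the signings of Kunen [13] by letting them vary with time.

**Definition 3.2.** A *layering* of $R$ is a partition of its atoms into $A_1,\dots,A_m$ such that the rules with head in $A_i$ have their body atoms in $A_1\cup\dots\cup A_i$.

- A layer $A$ is *finitary* if, for each $a\in A$, only finitely many atoms of $A$ occur in the rules with head $a$.
- A *signing* of $A$ is a map $\sigma:A\times\mathbb Z\to\{\pm1\}$ such that $\sigma(a,t+1)=\varepsilon\,\sigma(b,t)$ whenever $a,b\in A$ and $\varepsilon b$ occurs in the body of a rule with head $a$.

**Proposition 3.2.** *Consider a ground program with a layering, and a trap space $I$.*

*(a) If every layer is finitary or has a signing, then $I$ contains a trajectory.*

*(b) If every layer has a signing that is $N$-periodic in $t$, then $I$ contains an $N$-periodic trajectory.*

The finitary case rests on continuity of the operator in the Cantor topology, as studied by Seda [21]. For $\mathsf{lfp}(P)$, a single layer with $\sigma(a,t)=(-1)^t$ will do. This is the argument of Baral and Subrahmanian [3], and it shows that the stable half of [23, Corollary 5.1] is true.

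**Corollary 3.1.** *Every stable trap space of an NLP contains a strict stable class of size at most two.*

We close with two tools for minimal trap spaces. A set $B$ of atoms is *closed* in $R$ if the rules with head in $B$ have their body atoms in $B$. These rules form a ground program $R|_B$ over $B$. An NLP is *unate* if, for each ground atom $a$, no atom occurs with both signs in the bodies of the ground rules with head $a$.

**Lemma 3.1.** *Let $B$ be closed and let $I$ be a trap space of $R$. Then $I|_B$ is a trap space of $R|_B$. Replacing $I|_B$ by any trap space $K\le_s I|_B$ of $R|_B$ gives a trap space of $R$.*

**Lemma 3.2.** *Consider an NLP $P$.*

*(a) Every stable partial model is a stable trap space, and every $\le_s$-minimal stable trap space is a stable partial model. Hence the regular and L-stable models are the $\le_s$-minimal and $\le_u$-minimal stable trap spaces, respectively.*

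*(b) If $P$ is unate, then every $\le_s$-minimal supported trap space is a supported partial model.*

Part (a) is due to [23, Proposition 4.3, Theorems 4.9 and 4.10]. We give a direct proof because the proofs there pass through [23, Theorem 4.3], which would imply (b) for all programs. That is false: $\{p\leftarrow q;\ p\leftarrow{\sim}q;\ q\leftarrow{\sim}q\}$ has the minimal supported trap space $\{p=1,\ q=\star\}$.

## 4 Relationships with the Predicate Dependency Graph

### 4.1 Powerful Components

The following notion comes from the theory of sign pattern matrices, where it was introduced by Li, Hall and Eschenbach [14].

**Definition 4.1.** A component is *powerful* if any two of its walks with the same start, end and length have the same sign.

Let $\kappa(G)$ be the least number among $1,2,4,\dots$ that divides the length of no negative closed walk of $G$, or $\infty$ if there is none. It is the maximum of $\kappa(C)$ over the components $C$ of $G$. The next lemma is essentially contained in the description of powerful patterns in [14].

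**Lemma 4.1.** *Consider a component $C$.*

*(a) If $C$ is powerful, then $\kappa(C)\le 2|C|$.*

*(b) If $N$ divides the length of no negative closed walk of $C$, then there is an $N$-periodic $\sigma:C\times\mathbb Z\to\{\pm1\}$ with $\sigma(p,t+1)=\varepsilon\,\sigma(q,t)$ for every arc $(q,p,\varepsilon)$ of $C$.*

Taking $N=1$ gives a local form of the known fact that regular models are two-valued in the absence of odd cycles (see [22, 26]). For a set $B$ of predicates, $P|_B$ consists of the rules for predicates in $B$, and a *$B$-atom* is a ground atom with predicate in $B$.

**Lemma 4.2.** *Let $B$ be a set of predicates that is closed under predecessors in $\mathsf{pdg}(P)$ and carries no negative closed walk. Then every $\le_s$-minimal $x$-trap space of $P$ restricts on the $B$-atoms to a two-valued $x$-model of $P|_B$.*

### 4.2 Obstructions

The obstacle to $\le_u$-minimality has three parts: a source of free choices, an arc through which an atom can inspect infinitely many of them, and a source of undefinedness.

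**Definition 4.2.** Choice walks and unbounded arcs are defined as follows.

| | $x$-*choice walk* | $x$-*unbounded arc* |
|---|---|---|
| $x=sp$ | any closed walk | a marked arc |
| $x=st$ | a closed walk containing a negative arc | a marked arc, or an arc on a closed walk with no negative arc |

A graph is *$x$-obstructed* if it has an $x$-unbounded arc from some $q$ to some $p$, and a vertex $r$, such that

- $q$ is reachable from an $x$-choice walk, and
- $r$ is reachable both from $p$ and from a negative closed walk.

Definitions 4.1 and 4.2 can be tested in polynomial time, by reachability among vertices, or pairs of vertices, that carry a sign bit.

### 4.3 Programs with a Prescribed Graph

A program $Q$ *maps to* $G$ if some map $h$ from its predicates to the vertices of $G$ sends arcs to arcs of the same sign, and marked arcs to marked arcs.

**Lemma 4.3.** *From a program $Q$ over $\{0,s\}$ that maps to $G$, one can compute a $G$-program $P$ with the following property, for both values of $x$. The operator $T_{P^x}$ acts as $T_{Q^x}$ on a copy of $\mathsf{HB}_Q$ and is constant on all other atoms. In particular, the trajectories of $P^x$ and $Q^x$ correspond, with the same periods, and $P$ has a $\le_u$-minimal $x$-trap space iff $Q$ has one.*

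A component that is not powerful can simulate other programs with a uniform delay.

**Lemma 4.4.** *Let $C$ be a component of $G$ that is not powerful, and let $Q$ be a program over $\{0,s\}$. Assume that $Q$ has no internal variable or that $C$ contains a marked arc. Then one can compute a $G$-program $P$ such that $P^{sp}$ has a trajectory iff $Q^{sp}$ has one, and likewise for periodic trajectories.*

## 5 Existence Results

### 5.1 Minimal Trap Spaces

We first determine the graphs for which Theorem 2.1 holds with the stronger notion of minimality.

**Theorem 5.1 (main result).** *Consider a graph $G$ and $x\in\{sp,st\}$.*

*(a) Suppose that $G$ is not $x$-obstructed. Then for every $x$-trap space $I$ of a $G$-program, there is a $\le_u$-minimal $x$-trap space $I'$ with $I'^{\mathbf u}\subseteq I^{\mathbf u}$.*

*(b) If $G$ is $x$-obstructed, then some $G$-program has no $\le_u$-minimal $x$-trap space.*

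The everywhere undefined interpretation is always a trap space, so Lemma 3.2 gives:

**Corollary 5.1.** *Every $G$-program has an L-stable model iff $G$ is not $st$-obstructed.*

Conjecture C.1 of [23] says that every program without internal variables has an L-stable model. Conjecture C.2 says that some NLP has none. A single vertex with two unmarked loops, one of each sign, is $st$-obstructed. Hence the first conjecture is false and the second is true. Here is a direct example.

**Example 5.1.** Consider the program
$$\begin{array}{ll}
a(X)\leftarrow{\sim}b(X); & b(X)\leftarrow{\sim}a(X);\\
f(X)\leftarrow a(X); & f(X)\leftarrow f(s(X));\\
g(X)\leftarrow{\sim}f(X); & g(X)\leftarrow g(s(X));\\
u(X)\leftarrow{\sim}u(X); & u(X)\leftarrow f(X),g(X).
\end{array}$$
In a stable partial model, $u(n)$ is defined only if $f(n)$ and $g(n)$ are true. If some $g(n)$ is true, then some $f(m)$ is false, and so is $f(m')$ for all $m'\ge m$. Thus only finitely many atoms $u(n)$ are defined. On the other hand, making $a(k)$ true and the other $a$-atoms false gives a stable partial model with undefined set $\{u(n):n>k\}$. So no undefined set is minimal.

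The closest earlier results concern semi-stable extensions of argumentation frameworks. These may fail to exist [5], but exist when every argument has finitely many attackers [4, 24]. The compactness step in the proof of (a) is the analogue of the latter theorem. That theorem also yields the uni-rule case [23, Theorem C.1], whose hypothesis is not a property of the graph.

For arbitrary programs, Theorem 2.1 can be strengthened in another direction.

**Theorem 5.2.** *Every NLP has a $\le_s$-minimal stable trap space (a regular model) and a $\le_s$-minimal supported trap space that are computable from $\mathcal O$. Their construction does not use the axiom of choice. There is an NLP whose $\le_s$-minimal $x$-trap space is, for each $x$, unique and Turing equivalent to $\mathcal O$.*

Coding infinite paths into programs and argumentation frameworks is the method of [1, 15]. The upper bound follows the way Dzhafarov and Mummert obtain maximal sets closed under nondeterministic operators [9].

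### 5.2 Supported Classes

The next theorem replaces the supported halves of [23, Corollaries 4.1 and 5.1].

**Theorem 5.3 (main result).** *Consider a graph $G$.*

*(a) If every component that contains a marked arc is powerful, then every supported trap space of every $G$-program contains a strict supported class.*

*(b) Otherwise, some $G$-program has no supported class. Moreover, deciding whether a $G$-program has a supported class is $\Sigma^1_1$-complete.*

Part (a) covers programs without internal variables, negative programs, programs without odd cycles, and programs built by stacking these. It also covers others.

**Example 5.2.** Take the rules $p(X)\leftarrow{\sim}q(X,Y)$ and $q(X,Y)\leftarrow p(Y),r(X,Y)$. Add any rules without internal variables that mention neither $p$ nor $q$. The component $\{p,q\}$ is a single cycle, so it is powerful, and the program has a strict supported class. This component has an internal variable, arcs of both signs and an odd cycle.

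By Proposition 3.1, the finite strict classes are the $\subseteq$-minimal trap sets. For these, the marks play no role.

**Theorem 5.4 (main result).** *Consider a graph $G$ with $n\geq1$ vertices.*

*(a) Suppose that every component is powerful. Then $\kappa(G)\le 2n$, and every supported trap space of every $G$-program contains a strict supported class whose size divides $\kappa(G)$. For some $G$-program, the size of every finite strict supported class is a multiple of $\kappa(G)$.*

*(b) Otherwise, some $G$-program has no finite supported class.*

The case $\kappa(G)=1$ is the classical condition for supported models [13, 16, 20].

## 6 Conclusion

We have determined which predicate dependency graphs guarantee each of the objects in Table 1.

| Object | Exists for every $G$-program iff | Reference |
|---|---|---|
| $\le_s$-minimal $x$-trap space computable from $\mathcal O$ | always | Theorem 5.2 |
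| $\le_u$-minimal supported trap space | $G$ is not $sp$-obstructed | Theorem 5.1 |
| L-stable model | $G$ is not $st$-obstructed | Corollary 5.1 |
| strict stable class | always | [3], Corollary 3.1 |
| strict supported class | all components with a marked arc are powerful | Theorem 5.3 |
| finite supported class | all components are powerful | Theorem 5.4 |

*Table 1: Summary of the existence results.*

Two questions remain. One is the complexity of deciding whether a given program with an obstructed graph has an L-stable model. The other is whether the infinite ground dependency graph admits exact criteria of a similar kind.

## A Detailed Proofs

### A.1 Trajectories and Trap Spaces

**Proof of Proposition 3.1.** The range of a trajectory is clearly a class. Each element of a class has a successor and a predecessor in the class, so every class contains a trajectory. If this trajectory is not injective, then its range contains a periodic trajectory.

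In the range of a periodic or injective trajectory, each element has exactly one predecessor. A subclass is therefore closed under successors and predecessors, and is the whole range. This proves the statements about classes.

If $S$ is a $\subseteq$-minimal trap set and $J\in S$, then the trap set $\{T_R^k(J):k\ge1\}$ equals $S$. It thus contains $J$, and $S$ is a cycle. Conversely, a cycle is a minimal trap set. ∎

**Proof of Proposition 3.2.** We define the values $J_t(a)$ for all $t$, one layer at a time, keeping $J_t(a)=I(a)$ whenever $I(a)\ne\star$. Suppose that the layers before $A$ have been treated.

Let $\Omega$ be the set of maps $z:A\times\mathbb Z\to\{0,1\}$ with $z(a,t)=I(a)$ whenever $I(a)\neq\star$. Put $\Psi(z)(a,t+1)=1$ iff some rule with head $a$ has a true body at time $t$, under $z$ and the values already chosen. The values at time $t$ extend to a member of $\mathcal S(I)$, and $I$ is a trap space. Hence $\Psi$ maps $\Omega$ to $\Omega$. It suffices to find a fixed point of $\Psi$.

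Suppose that $A$ is finitary. Each coordinate of $\Psi(z)$ depends on finitely many coordinates of $z$. Hence the sets
$$\Omega_n=\{z\in\Omega: z(a,t)=\Psi(z)(a,t)\text{ for all }a\in A,\ t>-n\}$$
are closed. Each is non-empty, since we can choose the values up to time $-n$ and then compute forwards. They decrease with $n$, so compactness gives a common point, which is a fixed point.

Suppose that $A$ has a signing $\sigma$. Put $z\sqsubseteq z'$ iff $\sigma(a,t)z(a,t)\le\sigma(a,t)z'(a,t)$ for all $(a,t)$. Then $\Omega$ is a product of chains with one or two elements, and so a complete lattice. Let $z\sqsubseteq z'$.

- If $\sigma(a,t+1)=1$, then each literal $\varepsilon b$ with $b\in A$ in a rule for $a$ has $\varepsilon=\sigma(b,t)$. Its value at time $t$ cannot decrease from $z$ to $z'$.
- If $\sigma(a,t+1)=-1$, then the value of such a literal cannot increase.

So $\Psi$ is monotone and has a fixed point. This proves (a).

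For (b), the earlier layers are $N$-periodic by induction, so $\Psi$ preserves $N$-periodicity. Since $\sigma$ is $N$-periodic, the $N$-periodic members of $\Omega$ form a product of chains indexed by $A\times\mathbb Z/N\mathbb Z$. Apply the Knaster–Tarski theorem to this lattice. ∎

**Proof of Lemma 3.1.** We have $T_R(J)|_B=T_{R|_B}(J|_B)$, which gives the first claim. Let $I'$ be the modified interpretation and let $J\in\mathcal S(I')\subseteq\mathcal S(I)$. Then $T_R(J)\in\mathcal S(I)$ and $T_R(J)|_B\in\mathcal S(K)$. Hence $T_R(J)\in\mathcal S(I')$. ∎

**Proof of Lemma 3.2.** Let $\widehat T_R(I)(a)$ be the common value of $T_R(J)(a)$ for $J\in\mathcal S(I)$ if there is one, and $\star$ otherwise. This is the ultimate approximation of [7]. It is $\le_s$-monotone, and $I$ is a trap space iff $\widehat T_R(I)\le_s I$. So $\widehat T_R$ maps trap spaces to trap spaces, and fixes the $\le_s$-minimal ones.

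(a) Let $R=P^{st}$ and $\mathcal S(I)=\{J:L\subseteq J\subseteq U\}$. Since $F_P$ is antimonotone, $\widehat T_R(I)$ has true atoms $F_P(U)$ and non-false atoms $F_P(L)$. The fixed points of $\widehat T_R$ are therefore the stable partial models. By Theorem 2.1, every stable trap space has one of them $\le_s$-below it. So the two families have the same minimal elements, in either sense.

(b) Let $R=P^{sp}$. We show that $\widehat T_R(I)(a)$ equals the max–min value of Section 2.1.2. This is clear when that value is $0$ or $1$. Suppose it is $\star$. As $P$ is unate, some $J\in\mathcal S(I)$ makes all undefined literals in the rules for $a$ true, and another makes them all false. These give $T_R(J)(a)=1$ and $T_R(J)(a)=0$, respectively. ∎

### A.2 Relationships with the Predicate Dependency Graph

We layer $P^x$ by the components of $\mathsf{pdg}(P)$, taken in topological order. We also use the following observation.

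> **(U)** For a ground atom $a$, the literals without internal variables contribute only finitely many atoms to the rules of $\mathsf{gr}(P)$ with head $a$.

Indeed, $P$ is finite, and matching the head of a rule with $a$ determines all such literals.

**Proof of Lemma 4.1.** (a) Let $W,W'$ be closed walks of equal length in $C$, and let $Z$ lead from the start of $W$ to that of $W'$. Comparing $WZ$ with $ZW'$ shows that $W$ and $W'$ have the same sign.

Now take negative closed walks of lengths $\ell$ and $\ell'$, and let $m=\operatorname{lcm}(\ell,\ell')$. Repeating each up to length $m$ shows that $m/\ell$ and $m/\ell'$ have the same parity. Being coprime, both are odd. So the same powers of two divide $\ell$ and $\ell'$.

A shortest negative closed walk, if there is one, is a simple cycle and has length at most $|C|$. Hence $\kappa(C)\le2|C|$.

(b) Form the graph on $C\times\mathbb Z/N\mathbb Z$ with an arc of sign $\varepsilon$ from $(q,t)$ to $(p,t+1)$ for each arc $(q,p,\varepsilon)$ of $C$. Its closed walks project to closed walks of length divisible by $N$, so they are positive. Each of its arcs lies on a closed walk: complete the projected arc to a closed walk of $C$ and repeat that walk $N$ times.

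Choose a root in each component of this graph. All walks from the root to a given vertex have the same sign, as one sees by appending a fixed return walk. Let $\sigma$ be that sign. ∎

**Proof of Lemma 4.2.** The $B$-atoms are closed in $P^x$, and the restricted program is $(P|_B)^x$. Lemma 4.1(b) with $N=1$ gives a time-independent $\sigma$ on each component in $B$. Give each atom the sign of its predicate.

For $x=sp$, this is a signing of each layer. For $x=st$, a literal ${\sim}b$ in a rule of $\mathsf{lfp}(P)$ for $a$ yields a walk with exactly one negative arc from the predicate of $b$ to that of $a$. If both predicates lie in one component, so does the walk, and their signs are opposite. So we again have a signing.

By Proposition 3.2(b), the restricted trap space contains a fixed point. By Lemma 3.1 and minimality, it equals that fixed point. ∎

**Proof of Lemma 4.3.** Let $q_1,\dots,q_m$ be the predicates of $Q$, and let $k\ge1$ bound their arities. Give each vertex of $G$ arity $k+1$. Replace each atom $q_i(\bar t)$ in $Q$ by $h(q_i)(i+1,\bar t,0,\dots,0)$.

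For each vertex $p$, add the fact $p(1,0,\dots,0)$. For each arc $(q,p,\varepsilon)$, add the rule
$$p(1,0,\dots,0)\leftarrow\varepsilon q(0,\tau,0,\dots,0),$$
where $\tau$ is a variable if the arc is marked, and $0$ otherwise. The resulting program has graph exactly $G$.

The translated ground rules form a copy of $\mathsf{gr}(Q)$, and the added rules mention none of its atoms. Outside this copy, both operators always return exactly the added facts. ∎

**Wires.** The remaining constructions define a program together with its map $h$. Let $W$ be a walk $v_0,\dots,v_\ell$ with $\ell\ge1$ and arc signs $\varepsilon_1,\dots,\varepsilon_\ell$, and let $h(q)=v_0$. Put $q^0=q$. For $1\le i<\ell$, introduce a fresh predicate $q^i$, depending on $W$, with $h(q^i)=v_i$ and the single rule
$$q^i(\bar X)\leftarrow\varepsilon_i q^{i-1}(\bar X).$$
We call these predicates a *wire* of $q$, and write $W[q(\bar t)]$ for the literal $\varepsilon_\ell q^{\ell-1}(\bar t)$.

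This literal may be used in rules for predicates mapped to $v_\ell$. It may contain internal variables if the last arc of $W$ is marked.

Let $\varepsilon$ be the sign of $W$. In a supported partial model, $W[b]$ has the value of $\varepsilon b$. Along a trajectory of the ground instantiation, its value at time $t+\ell-1$ is the value of $\varepsilon b$ at time $t$.

**Proof of Lemma 4.4.** Choose an arc $e$ of $C$, marked if possible, and let $p$ be its end. Take two walks in $C$ with equal endpoints, equal lengths and opposite signs. By adding a common prefix and suffix, we obtain a positive closed walk $W^+$ and a negative closed walk $W^-$ at $p$. Both end with $e$ and have the same length $m$.

Map all predicates of $Q$ to $p$, and replace each body literal $\varepsilon b$ by $W^\varepsilon[b]$. The resulting program $Q'$ maps to $G$. Every trajectory $(J_t)$ of $\mathsf{gr}(Q')$ satisfies
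$$J_{t+m}\cap\mathsf{HB}_Q=T_{Q^{sp}}(J_t\cap\mathsf{HB}_Q).$$
So $(J_{mt}\cap\mathsf{HB}_Q)_t$ is a trajectory of $Q^{sp}$.

Conversely, let $(K_t)$ be a trajectory of $Q^{sp}$. Put $J_t\cap\mathsf{HB}_Q=K_{\lfloor t/m\rfloor}$, and give the wire atoms the delayed values dictated by their rules. This is a trajectory of $\mathsf{gr}(Q')$. Both constructions preserve periodicity. Now apply Lemma 4.3 to $Q'$. ∎

### A.3 Minimal Trap Spaces

**Proof of Theorem 5.1(a).** Let $P$ be a $G$-program, and define three sets of predicates:

- $D$ consists of those reachable from a negative closed walk;
- $B\supseteq D$ consists of those from which $D$ is reachable;
- $Z$ consists of the members of $B$ not reachable from an $x$-choice walk.

The sets $B$ and $Z$, and the complement of $D$, are closed under predecessors. The program $P|_Z$ has an acyclic graph if $x=sp$, and is stratified if $x=st$. So it has exactly one $x$-model $M$. Lemma 4.2 gives:

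> **(1)** Every $\le_s$-minimal $x$-trap space of $P$ agrees with $M$ on the $Z$-atoms, and its undefined atoms are $D$-atoms.

*Claim.* For each $B$-atom $a$, only finitely many atoms other than $Z$-atoms occur in the rules of $P^x$ with head $a$.

As $G$ is not $x$-obstructed, no arc from $B\setminus Z$ to $B$ is $x$-unbounded. For $x=sp$, the claim follows from (U).

For $x=st$, let ${\sim}b$ occur in a derivation of $a$, where $b$ is not a $Z$-atom. There are atoms $a=c_0,c_1,\dots,c_k$ such that $c_{i+1}$ occurs positively in a ground rule for $c_i$, and $b$ occurs negatively in one for $c_k$. Their predicates are reachable from that of $b$ and reach that of $a$, so they lie in $B\setminus Z$. Hence none of the arcs involved is $st$-unbounded.

The predicates of $c_0,\dots,c_k$ are therefore distinct, since a repetition would give a closed walk with no negative arc. This bounds $k$. By (U), there are finitely many possibilities at each step. The claim follows.

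Let $\mathcal K_0$ be the set of trap spaces $K$ of $(P|_B)^x$ that agree with $M$ on the $Z$-atoms and satisfy $K^{\mathbf u}\subseteq I^{\mathbf u}$. By (1) and Lemma 3.1, it contains the restriction of any $\le_s$-minimal trap space below $I$. So it is non-empty.

For $K$ agreeing with $M$, the claim shows that the trap space condition at each atom depends on finitely many values of $K$. Thus $\mathcal K_0$ is closed in the compact space of three-valued interpretations of the $B$-atoms.

Enumerate the $B$-atoms as $a_0,a_1,\dots$. Let $\mathcal K_{n+1}=\{K\in\mathcal K_n:K(a_n)\ne\star\}$ if this set is non-empty, and $\mathcal K_{n+1}=\mathcal K_n$ otherwise. By compactness, some $K_*$ belongs to every $\mathcal K_n$.

Suppose that $K\in\mathcal K_0$ and $K^{\mathbf u}\subseteq K_*^{\mathbf u}$. By induction, $K$ belongs to every $\mathcal K_n$. If $K(a_n)\ne\star$, then the first case applied at step $n$, so $K_*(a_n)\neq\star$. Hence $K^{\mathbf u}=K_*^{\mathbf u}$.

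Extend $K_*$ by $\star$ to all atoms. By Lemma 3.1, this is an $x$-trap space of $P$. Let $I'$ be a $\le_s$-minimal one below it. By (1), $I'^{\mathbf u}\subseteq K_*^{\mathbf u}\subseteq I^{\mathbf u}$.

If some trap space had an undefined set strictly contained in $I'^{\mathbf u}$, then so would a $\le_s$-minimal trap space below it. The restriction of the latter would belong to $\mathcal K_0$ and have an undefined set strictly contained in $K_*^{\mathbf u}$. This is impossible, so $I'$ is $\le_u$-minimal. ∎

**Proof of Theorem 5.1(b).** Let $e$ be the $x$-unbounded arc of an obstruction, with $p$ and $r$ as in Definition 4.2. Choose the following walks.

- $W_1$ is a positive $x$-choice walk at a vertex $v$ from which the start of $e$ is reachable. To make it positive, traverse a choice walk twice.
- $W_2$ leads from $v$ to $p$ and ends with $e$.
- $W_3$ is a negative closed walk at a vertex $o$, and $W_4$ is a non-empty walk from $o$ to $r$.
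- $W_5$ leads from $p$ to $r$.
- If $e$ is unmarked, then $x=st$, and $W_6$ is a closed walk at $p$ with no negative arc. In this case we make $W_5$ non-empty by prefixing $W_6$.

*The program.* Put $h(a)=v$, $h(f)=h(g)=p$, $h(u)=o$ and $h(c)=h(d)=r$. The program $Q$ contains the rules
$$\begin{aligned}
a(0,M)&\leftarrow W_1[a(0,M)], & a(s(N),M)&\leftarrow W_1[a(N,s(M))],\\
u&\leftarrow W_3[u], & g(N,M)&\leftarrow W_2[a(N,0)],\ W_2[a(N,s(M))].
\end{aligned}$$
If $e$ is marked, add $f(N)\leftarrow W_2[a(N,M)]$. Otherwise add
$$f(N)\leftarrow W_2[a(N,0)];\qquad f(N)\leftarrow W_6[f(s(N))].$$
If $W_5$ is positive, add
$$d(N)\leftarrow W_5[f(N)];\qquad d(N)\leftarrow W_4[u];\qquad c(N,M)\leftarrow W_5[g(N,M)],\,W_4[u].$$
If $W_5$ is negative, add instead
$$d(N)\leftarrow W_5[f(N)],\,W_4[u];\qquad c(N,M)\leftarrow W_5[g(N,M)];\qquad c(N,M)\leftarrow W_4[u].$$
When $W_5$ is empty, it is positive, $e$ is marked and $r=p$. In that case $W_5[f(N)]$ and $W_5[g(N,M)]$ stand for the bodies of the unique rules for $f$ and $g$.

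The only literal with an internal variable is $W_2[a(N,M)]$, which is used only when $e$ is marked. Hence $Q$ maps to $G$. It is also unate. By Lemma 4.3, it suffices to show that $Q$ has no $\le_u$-minimal $x$-trap space.

*The two-valued part.* Let $B$ consist of $a,f,g$ and their wires. It is closed under predecessors in $\mathsf{pdg}(Q)$. Its closed walks repeat $W_1$ or $W_6$, so they are positive.

In an $x$-model of $Q|_B$, the atom $a(n,m)$ has the value of $a(0,n+m)$. Let $X$ be the set of $m$ for which $W_2[a(0,m)]$ is true. Then
$$\begin{aligned}
W_2[a(n,m)]&\iff n+m\in X,\\
g(n,m)&\iff n\in X\text{ and }n+m+1\in X,\\
f(n)&\iff X\text{ has an element}\ge n.
\end{aligned}\tag{2}$$
When $e$ is unmarked, the last line uses stability. Since $W_6$ has no negative arc, a finite derivation of $f(n)$ must use the first rule for $f$ at some $n'\ge n$.

Conversely, let $X\subseteq\mathbb N$ be arbitrary. Then (2) and the wire rules define a supported model of $Q|_B$. For $x=st$ this model is stable, because each true atom has a finite derivation whose negative literals hold:

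- Following the supporting rules backwards from an $a$-atom, we reach a negative literal within one traversal of $W_1$.
- A true $f(n)$ is derived by using the least element of $X$ that is at least $n$.
- Every other true atom is derived from these atoms, or from negative literals, in finitely many steps.

*The undefined atoms.* By Lemma 4.2, each $\le_s$-minimal $x$-trap space $I$ of $Q$ restricts to an $x$-model of $Q|_B$, and so determines a set $X$. Every $X\subseteq\mathbb N$ arises in this way: extend its model by $\star$, and apply Lemma 3.1 and Theorem 2.1.

By Lemma 3.2, $I$ is a supported partial model. Thus $I(u)=\neg I(u)$, and the set $U_0$ consisting of $u$ and its wire atoms is undefined. Evaluating the rules for $c$ and $d$ gives, for either sign of $W_5$,
$$I^{\mathbf u}=U(X):=U_0\cup\{d(n):X\subseteq[0,n)\}\cup\{c(n,m):n,\ n+m+1\in X\}.$$
If $X$ is infinite, then $U(X\setminus\{\min X\})\subsetneq U(X)$. If $X\subseteq[0,k)$, then
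$$U(\{k\})=U_0\cup\{d(n):n>k\}\subsetneq U(X).$$
So no $\le_s$-minimal $x$-trap space is $\le_u$-minimal. Hence no $x$-trap space is. ∎

The two remaining lower bounds use the following coding.

**Lemma A.1.** *For the relation $E$ of Lemma 2.1, there is a positive program $Q_E$ over $\{0,s\}$ whose ground instantiation has exactly one trajectory. This trajectory has a constant value $M_E$, and $\mathit{edge}(m,n)\in M_E$ iff $(m,n)\in E$.*

*Proof.* Fix a primitive recursive definition of the characteristic function $\chi$ of $E$. Use one predicate for the graph of each function in the definition. Zero, successor and projections are given by facts. Composition and recursion are given by
$$\begin{aligned}
f(\bar X,Z)&\leftarrow g_1(\bar X,Y_1),\dots,g_k(\bar X,Y_k),\,g_0(\bar Y,Z),\\
f(0,\bar X,Z)&\leftarrow g_1(\bar X,Z),\\
f(s(N),\bar X,Z)&\leftarrow f(N,\bar X,Y),\,g_2(N,\bar X,Y,Z).
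\end{aligned}$$
Add $\mathit{edge}(X,Y)\leftarrow\chi(X,Y,1)$. The intended relations form a fixed point. In any trajectory, each predicate has its intended extension at all times. This follows by induction on the definition and, for recursion, on the first argument. ∎

**Proof of Theorem 5.2.** *Upper bound.* A *condition* is a three-valued interpretation $\gamma$ with finitely many defined atoms. It *forces* $a$ if $a\in T_{P^x}(J)$ for all $J\in\mathcal S(\gamma)$. It *blocks* a rule if no $J\in\mathcal S(\gamma)$ satisfies its body.

Rule bodies define clopen sets. So, by compactness, $I$ is a trap space iff

- each true atom of $I$ is forced by a finite part of $I$, and
- each rule whose head is false in $I$ is blocked by a finite part of $I$.

The program $P^x$ is computably enumerable. By compactness again, forcing is $\Sigma^0_1$, and blocking is decidable. Hence being a trap space is an arithmetical property.

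Call $\gamma$ *extendible* if some trap space $K$ satisfies $K\le_s\gamma$. This property is $\Sigma^1_1$. Fix effective enumerations of the conditions, of the atoms $a_0,a_1,\dots$, and of the rules $r_0,r_1,\dots$ of $P^x$, if there are any. Repetitions are allowed.

Let $\gamma_0$ be everywhere undefined. Given an extendible $\gamma_n$, proceed in two steps.

1. Let $\gamma_n'$ be the first extendible extension of $\gamma_n$ that defines $a_n$. If there is none, let $\gamma'_n=\gamma_n$.
2. Let $\gamma_{n+1}$ be the first extendible extension of $\gamma_n'$ that forces every true atom of $\gamma_n'$, and blocks every $r_i$ with $i\le n$ whose head is false in $\gamma_n'$.

The condition in step 2 exists: take a sufficiently large finite part of a trap space below $\gamma_n'$. The union $I$ of the $\gamma_n$ is a trap space, by the criterion above.

Suppose that a trap space $K\le_s I$ defines $a_n$. Then step 1 succeeded at stage $n$, so $I$ defines $a_n$ too. Hence $I$ is $\le_s$-minimal. Taking $K=I$ also shows that $I(a_n)=\gamma_{n+1}(a_n)$.

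Every step is decidable from $\mathcal O$, so $I$ is computable from $\mathcal O$. No arbitrary choice is made, and compactness of the Cantor space does not require the axiom of choice.

*Lower bound.* Add to $Q_E$ the rules
$$u\leftarrow{\sim}u;\quad w(X)\leftarrow{\sim}u;\quad w(X)\leftarrow\mathit{edge}(X,Y),{\sim}v(Y);\quad v(X)\leftarrow{\sim}w(X).$$
This program is unate. Let $I$ be a $\le_s$-minimal $x$-trap space. By Lemmas 4.2 and A.1, it agrees with $M_E$ on the atoms of $Q_E$. By Lemma 3.2, it is a supported partial model. Therefore $I(u)=\star$, $I(w(n))\ne0$ and $I(v(n))=\neg I(w(n))$.

If $I(w(n))=1$, then $I(w(m))=1$ for some $m$ with $(n,m)\in E$. Iterating shows that $n\in\mathrm{Inf}(E)$.

Let $I'$ agree with $M_E$ on the atoms of $Q_E$, make $w(n)$ true and $v(n)$ false for $n\in\mathrm{Inf}(E)$, and leave all other atoms undefined. Every member of $\mathrm{Inf}(E)$ has an $E$-successor in $\mathrm{Inf}(E)$, so $I'$ is an $x$-trap space. We have just shown that $I'\le_s I$. Hence $I=I'$, which is Turing equivalent to $\mathrm{Inf}(E)$ and thus to $\mathcal O$. ∎

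### A.4 Supported Classes

**Proof of Theorem 5.3.** (a) A component with no marked arc gives a finitary layer, by (U). A powerful component gives a layer with a signing, by Lemma 4.1. By Proposition 3.2(a), every supported trap space contains a trajectory. By Proposition 3.1, it contains a strict class.

(b) By Proposition 3.1, a supported class exists iff a trajectory does. Being a trajectory is arithmetical, uniformly in the program, so the problem is in $\Sigma^1_1$.

For hardness, let $Q_n$ consist of $Q_E$ and the rules
$$w(X)\leftarrow\mathit{edge}(X,Y),w(Y);\qquad y(0)\leftarrow{\sim}w(n),{\sim}y(X);\qquad y(s(X))\leftarrow y(X).$$
If $n\in\mathrm{Inf}(E)$, then $M_E\cup\{w(m):m\in\mathrm{Inf}(E)\}$ is a supported model of $Q_n$.

Let $n\notin\mathrm{Inf}(E)$, and suppose that $\mathsf{gr}(Q_n)$ has a trajectory. By Lemma A.1, $\mathit{edge}$ denotes $E$ at all times. If $w(n)$ were ever true, following its supports backwards in time would give an infinite $E$-walk from $n$. So $w(n)$ is always false. The $y$-atoms then form a trajectory of the program in Example 3.1, which is impossible.

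Thus $\mathsf{gr}(Q_n)$ has a trajectory iff $n\in\mathrm{Inf}(E)$. By hypothesis, some component of $G$ contains a marked arc and is not powerful. Lemma 4.4 computably turns $Q_n$ into a $G$-program that has a supported class iff $n\in\mathrm{Inf}(E)$. This proves hardness, and any $n\notin\mathrm{Inf}(E)$ gives a $G$-program with no supported class. ∎

**Proof of Theorem 5.4.** (a) Lemma 4.1(a) gives $\kappa(G)\le2n$. By Lemma 4.1(b), every layer has a $\kappa(G)$-periodic signing. By Proposition 3.2(b), every supported trap space contains a $\kappa(G)$-periodic trajectory. Its range is a strict class whose size divides $\kappa(G)$.

We turn to optimality. If $\kappa(G)=1$, any $G$-program will do. Otherwise, some negative closed walk $W$ has a length $\ell$ that is an odd multiple of $\kappa(G)/2$. The program $\{a\leftarrow W[a]\}$, with its wire, maps to $G$. Its trajectories satisfy $J_{t+\ell}(a)=1-J_t(a)$.

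If a period $N$ were not a multiple of $\kappa(G)$, then $\operatorname{lcm}(N,\ell)$ would be both a period and an odd multiple of $\ell$. This contradicts the last equation. Now apply Lemma 4.3.

(b) Consider the following program, which has no internal variable:
$$c(0)\leftarrow{\sim}c(0);\qquad c(s(X))\leftarrow c(s(X)),{\sim}c(X);\qquad c(s(X))\leftarrow c(X),{\sim}c(s(X)).$$
Given a trajectory of its ground instantiation, put $c_k(t)=J_t(c(k))$. Let $(\Delta z)(t)=z(t+1)+z(t)$ modulo $2$. The rules say that $\Delta c_0=1$ and $\Delta c_{k+1}=c_k$.

Hence $\Delta^{k+1}c_k=1$, while $\Delta^{k+1}c_j=0$ for $j<k$. The sequences $c_k$ are therefore pairwise distinct. Only finitely many binary sequences have a given period, so the trajectory is not periodic.

By Lemma 4.4, some $G$-program has no periodic trajectory. By Proposition 3.1, it has no finite supported class. ∎
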